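# The Price of Dimension Reduction in coVariance Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

coVariance filters, the building blocks of coVariance neural networks (VNNs), were proposed as a stable substitute for principal component analysis (PCA). Unlike PCA, they do not reduce dimension. We determine how much stability is lost when $k$ principal components must be delivered in $k+s$ coordinates. With $n$ Gaussian samples, the uncompressed filter has mean-square error of order $1/n$. We prove that the best possible error is of order $1/\sqrt n$ for $s=0$ and $(\log n)/n$ for $s=1$. For $s\ge2$ and large $n$, it is $\log(2+k/s)$ times that of the filter. Our finite-sample upper and lower bounds match up to universal constants. The lower bounds hold for every estimator and every sign or rotation convention, even with a large eigengap and a shared random seed. For nonlinear feature maps, including VNNs followed by a readout, the optimal probability of a constant-size error is of order $n^{-(s+1)/2}$. Finally, $2k+2$ coordinates preserve the stability of every filter of rank at most $k$, with no eigengap.

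## 1 Introduction

PCA serves two purposes: it isolates the dominant modes of a dataset, and it describes each sample by a few numbers. Sihag, Mateos, McMillan and Ribeiro [1] showed that a graph filter on the sample covariance matrix can perform the first task, and that such filters, and the VNNs built from them, are stable to sampling noise. In their experiments, a regression model trained on PCA scores deteriorates when the covariance is re-estimated, while a VNN does not.

A filter, however, returns as many numbers as it receives. In this paper, we ask whether the results of [1] can be improved so that the stable representation is also low-dimensional, and we find the exact order of the tradeoff.

### 1.1 PCA Scores and coVariance Filters

Let $x_1,\dots,x_n$ be i.i.d. copies of a centered vector $X\in\mathbb R^m$ with covariance $C$, and set $\hat C_n\triangleq\frac1n\sum_i x_ix_i^{\mathsf T}$. A coVariance filter with frequency response $h$ maps $x$ to $h(\hat C_n)x$. Theorem 1 of [1] recovers the $i$-th PCA score as
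$$u_i^{\mathsf T}\,h_i(\hat C_n)\,x,$$
where $u_i$ is a sample eigenvector and $h_i$ is a narrowband response. Theorem 2 of [1] bounds $\|h(\hat C_n)-h(C)\|$. It does not cover the factor $u_i^{\mathsf T}$, which is the step that reduces dimension.

That step requires a convention for assigning coordinates to the principal subspace. We optimize over all conventions, and allow them $s$ more coordinates than the subspace has dimensions.

### 1.2 Contributions

**Exact price of compression:** Theorem 1 gives the minimax mean-square error, up to universal constants, as a function of the input dimension, number of components, output dimension, eigengap and sample size. Two spare coordinates are necessary and sufficient to retain the rate $1/n$. A number proportional to $k$ is necessary and sufficient to retain the error of the filter within a constant factor.

**Nonlinear features:** Theorem 2 shows that each spare coordinate improves the optimal failure probability by a factor of order $n^{-1/2}$. No nonlinear architecture does better than a linear one.

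**Compression without an eigengap:** Theorem 3 compresses any low-rank Lipschitz filter on bounded data, with a bound that is free of both the eigengaps and the input dimension.

### 1.3 Related Work

**VNNs:** The stability theory of [1] is surveyed in [2] and has been extended to structured covariances [3]. These works prove upper bounds for outputs that live on all the nodes.

**Principal subspace estimation:** The minimax rate for the spectral projector is known [4, 5], and Wahl [6] derives such bounds from information inequalities under a Haar prior, as we do in our first step. The loss in these works amounts to aligning the estimate with the unknown truth. A downstream model with fixed weights cannot perform this alignment. Their rate is the best earlier lower bound that we know for our problem, and Theorem 1 exceeds it by an unbounded factor.

**Topological obstructions:** Dym, Lawrence and Siegel [7] prove that continuous canonicalization under the orthogonal group is impossible. Ellis [8, 9] bounds the dimension and measure of the singular sets of statistical procedures, including PCA plane fitting, and relates them to the chance of instability. These results do not give minimax rates. The obstruction in Theorem 2(a) is classical [10], and our Lemma 1 is a waist inequality in the spirit of Gromov [11]. The logarithm at $s=1$ parallels the energy of a vortex [12] and the absence of finite-energy Bloch frames in Chern insulators [13].

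**Random sketches:** Our encoder uses the polar factor of a Gaussian sketch, a known rounding device [14]. Oversampling by two is familiar from the analysis of randomized low-rank approximation [15]. Here it is shown to be necessary for every method.

## 2 coVariance Encoders

Throughout, $d=k+s$ is the output dimension, with $k\ge1$ and $s\ge0$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants in $\lesssim$ and $\asymp$ are universal, apart from any dependence shown in a subscript. All maps are measurable.

**Definition 1 (coVariance Encoder).** An encoder for a symmetric matrix $H\in\mathbb R^{m\times m}$ is a matrix $W\in\mathbb R^{d\times m}$ with $W^{\mathsf T}W=H^2$.

The features $Wx$ have the same pairwise distances as the filter outputs $Hx$. If $H$ projects on the $k$ leading eigenvectors and $d=k$, they are the PCA scores in some orthonormal basis.

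The choice of encoder may depend on a *seed*. This is a random variable that is independent of the data and whose law does not depend on $C$.

**Definition 2 (Gaussian Encoder).** Let the seed $G\in\mathbb R^{d\times m}$ have independent standard normal entries. Write $O(Z)$ for the partial isometry in the polar decomposition $Z=O(Z)(Z^{\mathsf T}Z)^{1/2}$. For symmetric $H$ of rank at most $k$, set
$$W_G(H)\triangleq O(GH)\,H .$$

Almost surely $G$ is injective on the range of $H$, and then $W_G(H)$ is an encoder for $H$. On the exceptional null set we use any encoder.

## 3 Stability Analysis

As in [1], we compare the representation built from the sample with the one built from the ensemble covariance. Theorems 1 and 2 use the following setting, which is favorable to PCA.

**Assumption:** We have $m\ge2k$, $d<m$, $\gamma\in(0,1]$ and $n\ge m/\gamma^2$. The data are $\mathcal N(0,C)$, where $C$ lies in the class $\mathcal C$ of covariances whose ordered eigenvalues satisfy
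$$2\ge\lambda_1\ge\dots\ge\lambda_k\ge1+\gamma,\qquad\lambda_{k+1}\le1 .$$

Let $P$ and $\hat P$ project on the $k$ leading eigenvectors of $C$ and $\hat C_n$. The matrix $\hat P$ is the sum of $k$ narrowband filters of [1]. It agrees with a fixed $(3/\gamma)$-Lipschitz filter whenever $\|\hat C_n-C\|\le\gamma/3$. Its worst-case error $\mathbb E\|\hat P-P\|_F^2$ has the minimax order [4, 5]
$$\delta\triangleq\frac{km}{n\gamma^2}\le k .$$

### 3.1 Stability of coVariance Encoders

A *scheme* consists of a seed $\xi$, a convention $W(C,\xi)$ that is an encoder for $P$, and an estimator $\hat W(x_1,\dots,x_n,\xi)\in\mathbb R^{d\times m}$. No continuity is required, and $\hat W$ need not be an encoder. Define
$$R\triangleq\inf_{\text{schemes}}\ \sup_{C\in\mathcal C}\ \mathbb E\|\hat W-W(C,\xi)\|_F^2 .$$

**Theorem 1 (Stability of coVariance Encoders).** *Under the Assumption, $R\asymp\omega(\delta)$, where*
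$$\omega(\delta)\triangleq\begin{cases}\sqrt\delta+\delta\log(2+k/\delta),&s=0,\\[2pt] \delta\log(2+k/\delta),&s=1,\\[2pt] \delta\log\!\big(2+k/(s+\delta)\big),&s\ge2.\end{cases}$$
*The upper bound is attained by $W=W_G(P)$ and $\hat W=W_G(\hat P)$. The lower bound holds on average over $C=I+\gamma P$ with $P$ uniformly distributed.*

*Proof.* See Appendices C and D.

**Instability despite an eigengap:** Take $k=1$, $\gamma=1$ and a fixed $m\ge4$, so that the leading eigenvalue is far from all others. The optimal error is of order $n^{-1/2}$ with one output coordinate, $(\log n)/n$ with two, and $1/n$ with three. Close eigenvalues, the source of instability identified in [1], are therefore not the only one.

**Many components:** For $s\ge2$ and $\delta\le s$, we have $R/\delta\asymp\log(2+k/s)$. This ratio is bounded exactly when $s\gtrsim k$. For $\delta\ge\max(s,1)$, the ratio is of order $\log(2+n\gamma^2/m)$.

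**Choice of loss:** The same rates hold for $\mathbb E\|(\hat W-W)X\|^2$ with a fresh sample $X$. Indeed, $C\preceq2I$ throughout $\mathcal C$, and $C\succeq I$ on the hard instances.

### 3.2 Stability of VNNs with Low-Dimensional Outputs

We now allow nonlinear features and require much less of them. A *feature map* is a 1-Lipschitz function $\mathbb R^m\to\mathbb R^d$. An example is a VNN followed by a readout, normalized to be 1-Lipschitz. For $\alpha\in(0,1]$, a feature map $\Phi$ is *$\alpha$-faithful* for $C$ if
$$\|\Phi(x)-\Phi(-x)\|\ge2\alpha\quad\text{for every unit }x\in\operatorname{ran}P .$$
Every encoder for $P$ is 1-faithful.

A *nonlinear scheme* consists of a seed, an $\alpha$-faithful feature map $\Phi$ determined by $C$ and the seed, and a feature map $\hat\Phi$ determined by the sample and the seed. Its error is $\mathcal E\triangleq\sup_{\|x\|=1}\|\hat\Phi(x)-\Phi(x)\|$.

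**Theorem 2 (Stability of Nonlinear Features).** *Under the Assumption, the following hold.*

*(a) If $\Phi$ does not depend on the seed, then $\sup_{C\in\mathcal C}\mathbb E\,\mathcal E\ge\alpha$, however large $n$ is.*

*(b) Over all nonlinear schemes,*
$$\inf\ \sup_{C\in\mathcal C}\ \mathbb P(\mathcal E>\alpha/2)\ \asymp_{d,\alpha}\ \min(1,\delta)^{(s+1)/2},$$
*and the Gaussian encoder attains this order.*

*Proof.* See Appendices C and D.

By part (a), a deterministic convention cannot drop even one coordinate and remain uniformly stable. By part (b), a seed helps, but the failure probability stays polynomial in $n$. For the uncompressed filter $\hat P$ it is exponentially small.

### 3.3 Stability without an Eigengap

A main attraction of coVariance filters is that they need no eigengap. Enough spare coordinates preserve this property. The next result does not use the Assumption.

**Theorem 3 (Compression of Low-Rank Filters).** *Let $s\ge2$ and $k\le m$. For all symmetric $H,H'$ of rank at most $k$,*
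$$\mathbb E\|W_G(H)-W_G(H')\|_F^2\lesssim(d/s)^2\,\|H-H'\|_F^2. \tag{1}$$
*In particular, if $\|X\|\le1$ and $h$ is $M$-Lipschitz and vanishes on $[0,1/k]$, then*
$$\mathbb E\big\|W_G(h(\hat C_n))-W_G(h(C))\big\|_F^2\lesssim(d/s)^2\,M^2/n .$$

*Proof.* See Appendix D.

For $d=2k+2$, the factor in (1) is a universal constant. When $m\ge2k$ and $d<m$, Theorem 1 shows that no convention achieves a factor of smaller order than $\log(2+k/s)$, and that none achieves a finite factor for $s\le1$.

## 4 Conclusions

The stability of coVariance filters depends on the redundancy of their output. We have determined how much redundancy is needed: two spare coordinates for the rate in $n$, and of order $k$ for the full error bound. The lower bounds concern conventions fixed before any data are seen. They do not apply when a pilot estimate of the subspace is shared and used for alignment. For filters that are not projectors, the exact dependence on $k/s$ in (1) remains open.

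## Appendix A: Overview of the Grassmannian

Let $\mathcal G$ be the manifold of rank-$k$ orthogonal projectors in $\mathbb R^m$, where $m\ge2k$. Give it the Riemannian metric induced by $\|\cdot\|_F/\sqrt2$ and the invariant probability measure $\mu$. Its dimension is $N\triangleq k(m-k)\in[km/2,km]$. For matrix-valued $f$, the quantities $|\nabla f|^2$ and $\|f\|_{L^2}^2$ are summed over entries.

**Random directions:** Take unit vectors $u\in\operatorname{ran}P$ and $v\in\ker P$. Replacing $u$ by $u\cos\theta+v\sin\theta$ traces a unit-speed geodesic through $P$. Write $\partial_{u,v}$ for the derivative along it at $\theta=0$. As $u$ and $v$ run over orthonormal bases, these directions form an orthonormal tangent basis. For independent uniform $u,v$,
$$\mathbb E\|\partial_{u,v}f\|_F^2=|\nabla f|^2/N,\qquad \mathbb E|\partial_{u,v}f|^q\lesssim_q(|\nabla f|^2/N)^{q/2}. \tag{2}$$
The second bound is for scalar $f$ and $q\ge2$. To see it, write $\partial_{u,v}f=v^{\mathsf T}\Gamma u$ with $\|\Gamma\|_F=|\nabla f|$, and take spherical moments in $v$ and then in $u$.

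The second derivative of $P$ along this geodesic is $2(vv^{\mathsf T}-uu^{\mathsf T})$. Summing over bases shows that $P-(k/m)I$ is an eigenfunction of the Laplacian $\mathcal L$ with eigenvalue $-2m$. Its squared norm is $N/m$.

**Principal angles:** Any $P,Q\in\mathcal G$ are joined by a shortest path $U_tU_t^{\mathsf T}$, $0\le t\le1$, with
$$U_t=U\cos(t\Theta)+Y\sin(t\Theta). \tag{3}$$
Here $[U,Y]$ has $2k$ orthonormal columns and $\Theta$ is the diagonal matrix of principal angles. The distance $r=\|\Theta\|_F$ satisfies $\|U_1-U_0\|_F\le r$ and $r^2\le2\|P-Q\|_F^2$.

**Heat semigroup:** Let $T_t=e^{t\mathcal L}$. Since $\mathcal G$ has nonnegative Ricci curvature, the reverse Poincaré inequality [16, Section 4.7] gives, for bounded $f$,
$$2t\,|\nabla T_tf|^2\le T_t(\|f\|_F^2). \tag{4}$$

**Information inequality:** Let $\mathbb E_P$ refer to $n$ samples from $\mathcal N(0,C)$ with $C=I+\gamma P$. The Fisher information in a unit tangent direction is $\frac n2\operatorname{tr}[(C^{-1}\dot C)^2]=n\gamma^2/(1+\gamma)$. Put
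$$t_0\triangleq\frac1{n\gamma^2}\le\frac1m,\qquad\text{so that}\qquad Nt_0\asymp\delta .$$
For a bounded statistic $Z$, the map $P\mapsto\mathbb E_PZ$ is smooth. The Cramér–Rao inequality, applied to each entry, gives
$$t_0\,|\nabla\mathbb E_PZ|^2\le\mathbb E_P\|Z-\mathbb E_PZ\|_F^2. \tag{5}$$

## Appendix B: Obstructions to Smooth Coordinates

Lemma 1 shows that slowly varying features must collapse some principal direction on a set of substantial measure. Lemmas 2 and 3 show that, at coarser scales, many directions must shrink at once.

**Lemma 1.** *Let $d<m$ and $0<t\le1$. Let $\Psi:\mathbb R^m\times\mathcal G\to\mathbb R^d$ be odd and 1-Lipschitz in $x$, and $t^{-1/2}$-Lipschitz in $P$ for each unit $x$. Put*
$$g(P)\triangleq\min\{\|\Psi(x;P)\|:x\in\operatorname{ran}P,\ \|x\|=1\}.$$
*Then $g$ has a zero, and for every $a>0$,*
$$\mu\{g<a\}\gtrsim_s\min(1,a^2Nt)^{(s+1)/2}.$$

*Proof.* Put $j=s+1$. Let $[U_*,Y]$ have orthonormal columns, $k-1$ in $U_*$ and $j+1$ in $Y$. There are $d+1\le m$ columns in all. Consider the family
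$$P(y)=U_*U_*^{\mathsf T}+Yyy^{\mathsf T}Y^{\mathsf T},\qquad y\in S^j .$$

We first show that $g$ has a zero in every such family. The pairs $(P(y),\ell)$, with $\ell$ a line in $\operatorname{ran}P(y)$, form a closed manifold of dimension $j+k-1=d$. Forgetting $P(y)$ maps it to the projective space $\mathbb{RP}^d$ of $\operatorname{ran}[U_*,Y]$. This map is a diffeomorphism over the lines not contained in $\operatorname{ran}U_*$, so its degree modulo 2 is one.

The pullback $L$ of the tautological line bundle therefore has Stiefel–Whitney class $w_d(L^{\oplus d})=w_1(L)^d\ne0$. Hence every continuous section of $L^{\oplus d}$ has a zero [10]. Because $\Psi$ is odd, $(\Psi_i(x;P)\,x)_{i\le d}$, with $x$ a unit vector in $\ell$, is such a section. This proves the claim.

We now average over the families. By (3), $g$ is Lipschitz with constant $1+t^{-1/2}\le2t^{-1/2}$. Thus $\psi\triangleq(1-g/a)_+$ satisfies, almost everywhere,
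$$0\le\psi\le\mathbf 1_{g<a},\qquad|\nabla\psi|\le2(a^2t)^{-1/2}\,\mathbf 1_{g<a}.$$
The function $\varphi(y)=\psi(P(y))$ attains the value 1. Morrey's inequality with exponent $q=2j$, on a ball of radius $\rho\le1$ about a maximizer, gives
$$\rho^j\lesssim_j\int_{S^j}\big(\varphi^q+\rho^q|\nabla\varphi|^q\big).$$

Choose $[U_*,Y]$ uniformly at random, and fix $y$ and a unit vector $e\perp y$. Then $P(y)$ has law $\mu$. Given $P(y)$, the vectors $Yy$ and $Ye$ are independent and uniform in its range and kernel. Also $\partial_e\varphi=\partial_{Yy,Ye}\psi$ almost surely. Taking expectations and using (2),
$$\rho^j\lesssim_j\mu\{g<a\}\Big(1+\big(\rho^2/(a^2Nt)\big)^{q/2}\Big).$$
Take $\rho^2=\min(1,a^2Nt)$. ∎

**Lemma 2.** *Let $F:[0,\pi]\to\mathbb R^{d\times k}$ be a $C^1$ path with $\|F\|\le1$ and $F(\pi)=F(0)(I-2bb^{\mathsf T})$ for a unit vector $b$. Put $A=I_k-F^{\mathsf T}F$ and $B=I_d-FF^{\mathsf T}$. Then*
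$$\eta\triangleq\|A(0)b\|+\int_0^\pi\big(\|\dot FA\|+\|B\dot F\|\big)\,d\theta\ \ge\ \frac1{32}.$$

*Proof.* Suppose that $\eta<1/32$. Let $\beta(\theta)$ denote the integrand, and let a subscript 0 denote the value at $\theta=0$. Since $FA=BF$,
$$\dot AA=-(B\dot F)^{\mathsf T}F-F^{\mathsf T}(\dot FA),\qquad B\dot B=-(B\dot F)F^{\mathsf T}-F(\dot FA)^{\mathsf T}.$$
The derivatives of $A^2$, $B^2$ and $B^2F$ therefore have norms at most $2\beta$, $2\beta$ and $3\beta$. Integrating gives $\|A^2-A_0^2\|\le2\eta$ and
$$\|B_0^2(F-F_0)\|\le\|B_0^2-B^2\|+\|B^2F-B_0^2F_0\|\le5\eta .$$
Since $\|F-F_0\|\le2$, it follows that for every $\theta$,
$$\|B_0(F-F_0)\|^2\le10\eta. \tag{6}$$

The determinant of $I+F_0^{\mathsf T}(F-F_0)$ equals 1 at $\theta=0$. At $\theta=\pi$ it equals $1-2\|F_0b\|^2=-1+2b^{\mathsf T}A_0b<0$. So at some $\theta$ there is a unit vector $z$ with
$$z=-F_0^{\mathsf T}(F-F_0)z .$$
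Multiplying this identity by $A_0$, and separately by $F_0$, yields
$$A_0z=-F_0^{\mathsf T}B_0(F-F_0)z,\qquad Fz=B_0(F-F_0)z .$$
By (6), both vectors have squared norm at most $10\eta$. Since $z^{\mathsf T}Az=1-\|Fz\|^2$,
$$1-20\eta\le(z^{\mathsf T}Az)^2\le z^{\mathsf T}A^2z\le\|A_0z\|^2+2\eta\le12\eta .$$
This contradicts $\eta<1/32$. ∎

**Lemma 3.** *Let $d<m$, and let $W:\mathcal G\to\mathbb R^{d\times m}$ satisfy $W(P)^{\mathsf T}W(P)=P$. Put $D(t)\triangleq\|W-T_tW\|_{L^2}^2$. There is a universal $c_0>0$ such that, for $0<t\le1/m$,*
$$D(t)\gtrsim_s\min(1,Nt)^{(s+1)/2}, \tag{7}$$
$$4D(t)+s\ge c_0Nt. \tag{8}$$

*Proof.* The function $V=T_tW$ is smooth and $\|V\|\le1$. By (4), Lemma 1 applies to $\Psi(x;P)=V(P)x$. Wherever $g<1/2$, we have $\|W-V\|_F\ge1/2$. This proves (7).

For (8), let $[U_0,v_0]$ be a uniform orthonormal $(k+1)$-frame. Let $b\in S^{k-1}$ be uniform and independent of it, and put $u_0=U_0b$. Define
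$$U(\theta)=U_0+\big((\cos\theta-1)u_0+\sin\theta\,v_0\big)b^{\mathsf T},\qquad v(\theta)=\cos\theta\,v_0-\sin\theta\,u_0 .$$
Given $b$, the frame $[U(\theta),v(\theta)]$ is $[U_0,v_0]$ times a fixed rotation. So the law of $(U(\theta),v(\theta),b)$ does not depend on $\theta$. Moreover, $U(\pi)=U_0(I-2bb^{\mathsf T})$. Hence Lemma 2 applies to $F=V(UU^{\mathsf T})\,U$, whose derivative is
$$\dot F=(\partial_{Ub,v}V)\,U+Vvb^{\mathsf T}.$$

Fix $\theta$ and condition on $U$, which determines $A$ and $B$. Note that $\|B\|_F^2=\|A\|_F^2+s$. Apply (2) and (4) to the functions $W(\cdot)UA$ and $BW(\cdot)U$, holding $U,A,B$ constant. This gives
$$\mathbb E_{b,v}\|(\partial_{Ub,v}V)UA\|_F^2\le\frac{\|A\|_F^2}{2Nt},\qquad\mathbb E_{b,v}\|B(\partial_{Ub,v}V)U\|_F^2\le\frac{\|B\|_F^2}{2Nt}.$$
For the second term of $\dot F$ we have
$$\mathbb E_b\|Ab\|^2=\frac{\|A\|_F^2}k,\qquad\mathbb E_v\|BVv\|^2\le\frac{\|B\|_F^2}{m-k},$$
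and $Nt\le k\le m-k$. Taking expectations in Lemma 2, we obtain
$$\frac1{32}\le(4\pi+1)\left(\frac{\mathbb E\|A\|_F^2+s}{Nt}\right)^{1/2}.$$
Finally, $A=U^{\mathsf T}(W^{\mathsf T}W-V^{\mathsf T}V)U$. Thus $\|A\|_F\le2\|W-V\|_F$ and $\mathbb E\|A\|_F^2\le4D(t)$. ∎

## Appendix C: Lower Bounds

### Proof of the lower bound in Theorem 1

Take $C=I+\gamma P$ with $P\sim\mu$. By Fubini's theorem, it suffices to bound the average risk for each fixed seed. The convention is then a function $W$ as in Lemma 3. We may assume that $\|\hat W\|_F\le\sqrt k$, because projecting on this ball does not increase the loss.

Let $\bar W(P)=\mathbb E_P\hat W$. By the bias–variance decomposition and (5), the average risk is at least
$$\|\bar W-W\|_{L^2}^2+t_0\int|\nabla\bar W|^2\,d\mu .$$
Let $p_\lambda$ be the squared norm of the component of $W$ in the $\lambda$-eigenspace of $-\mathcal L$. Minimizing over $\bar W$ in each eigenspace shows that the risk is at least
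$$\sum_\lambda\frac{\lambda t_0}{1+\lambda t_0}\,p_\lambda\ge\frac K2,\qquad K\triangleq\sum_\lambda\min(1,\lambda t_0)\,p_\lambda .$$
We have $D(t)=\sum_\lambda(1-e^{-\lambda t})^2p_\lambda$ and $\int_{t_0}^\infty\min(1,\lambda t)^2\,t^{-2}dt\le\min(1/t_0,2\lambda)$. Therefore
$$K\ge D(t_0),\qquad K\ge\frac{t_0}2\int_{t_0}^{1/m}\frac{D(t)}{t^2}\,dt. \tag{9}$$

**The baseline term:** Let $Q$ be drawn from the heat kernel at time $t_0$ started at $P$. Since $\|P-Q\|_F\le2\|W(P)-W(Q)\|_F$, the eigenfunction identity in Appendix A gives
$$K\ge\sum_\lambda(1-e^{-\lambda t_0})p_\lambda=\tfrac12\mathbb E\|W(P)-W(Q)\|_F^2\ge\tfrac18\mathbb E\|P-Q\|_F^2=\frac{N}{4m}(1-e^{-2mt_0})\gtrsim\delta .$$

**General $s$:** Put $t_1=\max\{t_0,\,2s/(c_0N)\}$, so that $mt_1\lesssim(s+\delta)/k$. By (8), $D(t)\ge c_0Nt/8$ whenever $t_1\le t\le1/m$. Thus (9) gives $K\gtrsim\delta\log_+(1/(mt_1))$. Together with the baseline term,
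$$K\gtrsim\delta\log\big(2+k/(s+\delta)\big).$$
This proves the case $s\ge2$, and gives the second term of $\omega$ for $s=0$.

**The case $s=0$:** By (7) and (9), $K\gtrsim\min(1,\sqrt\delta)$. Together with $K\gtrsim\delta$, this gives $K\gtrsim\sqrt\delta$.

**The case $s=1$:** Use (7) when $Nt\le2/c_0$, and (8) otherwise. Then $D(t)\gtrsim Nt$ for all $t\le1/m$. Since $mt_0=\delta/k$, (9) gives $K\gtrsim\delta\log(k/\delta)$. Adding the baseline term completes the proof. ∎

### Proof of the lower bounds in Theorem 2

Again take $C=I+\gamma P$. In part (b) fix the seed, and in part (a) include it in $\mathbb E_P$. Set
$$\Psi(x;P)=\tfrac12\,\mathbb E_P\big[\hat\Phi(x)-\hat\Phi(-x)\big].$$
The odd part of a feature map has norm at most 1 on unit vectors. Hence (5) shows that Lemma 1 applies with $t=t_0$. Comparing $\Psi$ with the odd part of $\Phi$ and using faithfulness, we get
$$g(P)\ge\alpha-\mathbb E_P\min(\mathcal E,2)\ge\alpha/2-2\,\mathbb P_P(\mathcal E>\alpha/2).$$
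At a zero of $g$, the first inequality proves (a).

On $\{g<\alpha/4\}$, the failure probability is at least $\alpha/8$. By Lemma 1, this set has measure $\gtrsim_{s,\alpha}\min(1,\delta)^{(s+1)/2}$. Averaging over $P$ and the seed proves the lower bound in (b). ∎

## Appendix D: Stability of the Gaussian Encoder

We use three published estimates.

First, $\|\hat P-P\|_F\le\sqrt{8k}\,\|\hat C_n-C\|/\gamma$ by [17, Theorem 2]. Gaussian covariance concentration [18, Theorem 4.6.1] gives $\mathbb E\|\hat C_n-C\|^p\lesssim_p(m/n)^{p/2}$ for $n\ge m$, $\|C\|\le2$ and $p\ge1$. Under the Assumption, therefore,
$$\mathbb E\|\hat P-P\|_F^p\lesssim_p\delta^{p/2}. \tag{10}$$

Second, for $1\le i\le d$, the least singular value of a standard Gaussian $d\times(d-i+1)$ matrix is at most $x$ with probability at most $(e\sqrt d\,x/i)^i$. This is [15, Proposition A.3]; for a single column it is the usual chi-square bound. Let $\sigma_1\le\dots\le\sigma_k$ be the singular values of a standard Gaussian $d\times k$ matrix. Deleting $j-1$ columns and using interlacing gives
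$$\mathbb P(d\sigma_j^2\le x)\le(e^2x/i^2)^{i/2},\qquad i=j+s. \tag{11}$$
Integrating shows that $\mathbb E\sigma_j^{-2}\lesssim d/i^2$ whenever $i\ge3$.

Third, the Araki–Yamagami inequality [19] states that
$$\|(ZZ^{\mathsf T})^{1/2}-(Z'Z'^{\mathsf T})^{1/2}\|_F\le\sqrt2\,\|Z-Z'\|_F .$$

**Lemma 4.** *Let $H,H'$ be symmetric of rank at most $k$, and put $\Delta=H-H'$. Let $U$ have $k$ orthonormal columns whose span contains $\operatorname{ran}H$, and let $\sigma_1$ be the least singular value of $GU$. Almost surely,*
$$\|W_G(H)-W_G(H')\|_F\le\|\Delta\|_F+3\|G\Delta\|_F/\sigma_1 .$$

*Proof.* Put $Z=GH$ and $Z'=GH'$, with polar factors $O$ and $O'$. The matrix $J=U(GU)^+$ has norm $1/\sigma_1$ and satisfies $H=JZ=Z^{\mathsf T}J^{\mathsf T}$. Therefore
$$OH-O'H'=O'\Delta+\big[OZ^{\mathsf T}-O'Z'^{\mathsf T}+O'(Z'-Z)^{\mathsf T}\big]J^{\mathsf T}.$$
Since $OZ^{\mathsf T}=(ZZ^{\mathsf T})^{1/2}$, and likewise for $Z'$, the bracket has Frobenius norm at most $(\sqrt2+1)\|G\Delta\|_F$. ∎

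### Proof of Theorem 3

We claim that $\mathbb E[\|Gx\|^2/\sigma_1^2]\le d\,\|x\|^2\,\mathbb E\sigma_1^{-2}$ for every $x$. For $x\perp\operatorname{ran}U$, this follows from independence. For a unit $x\in\operatorname{ran}U$, rotation invariance shows that the left side equals $k^{-1}\mathbb E[\|GU\|_F^2/\sigma_1^2]$. The ratio inside this expectation is independent of $\|GU\|_F$, so Jensen's inequality gives
$$\mathbb E\big[\|GU\|_F^2/\sigma_1^2\big]=\frac{\mathbb E\sigma_1^{-2}}{\mathbb E\|GU\|_F^{-2}}\le dk\,\mathbb E\sigma_1^{-2}.$$
For general $x$, the cross term has mean zero, and the claim follows.

Apply the claim to the columns of $\Delta$. Since $s\ge2$, we have $\mathbb E\sigma_1^{-2}\lesssim d/s^2$, and Lemma 4 gives (1).

If $\|X\|\le1$, then $C$ and $\hat C_n$ have trace at most 1. So $h(C)$ and $h(\hat C_n)$ have rank at most $k$. Writing $(\hat\lambda_i,u_i)$ and $(\lambda_j,v_j)$ for the eigenpairs of $\hat C_n$ and $C$,
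$$\|h(\hat C_n)-h(C)\|_F^2=\sum_{i,j}\big(h(\hat\lambda_i)-h(\lambda_j)\big)^2(u_i^{\mathsf T}v_j)^2\le M^2\|\hat C_n-C\|_F^2 .$$
The right side has mean at most $M^2\,\mathbb E\|X\|^4/n\le M^2/n$. Apply (1) conditionally on the sample. ∎

### Proof of the upper bound in Theorem 2

Condition on $\hat P$, and apply Lemma 4 with $H=P$ and $H'=\hat P$. Take $[U,Y]$ as in (3), and put $S=\|G[U,Y]\|_F$. Since $\|G\Delta\|_F\le S\|\Delta\|_F$ and $S\ge\sigma_1$, we get $\mathcal E\le4\|\Delta\|_FS/\sigma_1$.

The ratio $\sigma_1/S$ is independent of $S$, and $\mathbb P(S^2\le4dk)\ge1/2$. By (11),
$$\mathbb P(\sigma_1/S\le x)\le2\,\mathbb P\big(\sigma_1\le2\sqrt{dk}\,x\big)\lesssim_dx^{s+1}.$$
Hence $\mathbb P(\mathcal E>\alpha/2)\lesssim_{d,\alpha}\mathbb E\|\hat P-P\|_F^{s+1}$, and (10) completes the proof. ∎

### Proof of the upper bound in Theorem 1

If $s\ge\max(k,2)$, the result follows from (1) and (10). We may therefore assume that $d\le2k$. We show that, for $P,Q\in\mathcal G$ at distance $r>0$,
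$$\mathbb E\|W_G(P)-W_G(Q)\|_F^2\lesssim\omega(r^2). \tag{12}$$
This suffices. The function $\omega(x)$ increases and $\omega(x)/x$ decreases, so $\omega(r^2)\le\omega(\delta)(1+r^2/\delta)$. For $Q=\hat P$, (10) gives $\mathbb Er^2\lesssim\delta$.

Use the path (3), and put $Z_t=GU_t$. Then $\dot Z_t=Z_t'\Theta$, where for each $t$ the matrices $Z_t$ and $Z_t'$ are independent standard Gaussian $d\times k$ matrices. Since $W_G(U_tU_t^{\mathsf T})=O(Z_t)U_t^{\mathsf T}$,
$$\|W_G(P)-W_G(Q)\|_F\le r+\|O(Z_0)-O(Z_1)\|_F .$$

We regularize the polar factor. For $\ell>0$, let $\tau=\ell^2/d$ and $O_\tau(Z)=Z(Z^{\mathsf T}Z+\tau I)^{-1/2}$. This smooth map applies $\phi(\sigma)=\sigma/\sqrt{\sigma^2+\tau}$ to the singular values. Write $\phi_j=\phi(\sigma_j)$ and
$$b_i\triangleq\mathbb E\,(d\sigma_{i-s}^2+\ell^2)^{-1},\qquad s<i\le d .$$

**Regularization error:** Since $(1-\phi_j)^2\le1-\phi_j^2=\tau/(\sigma_j^2+\tau)$,
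$$\mathbb E\|O(Z_t)-O_\tau(Z_t)\|_F^2\le\ell^2\sum_ib_i .$$

**Variation along the path:** In the singular bases of $Z$, the derivative of $O_\tau$ acts diagonally on the following mutually orthogonal perturbations:

- the $j$-th diagonal entry, with multiplier $\phi'(\sigma_j)$;
- each of the $s$ extra entries in column $j$, with multiplier $\phi_j/\sigma_j$;
- the symmetric and antisymmetric parts of the entries $(j',j)$ and $(j,j')$, for $j'<j$, with multipliers $(\phi_j\mp\phi_{j'})/(\sigma_j\mp\sigma_{j'})$.

The function $\phi$ is increasing and concave with $\phi(0)=0$, so each multiplier lies in $[0,2\phi_j/\sigma_j]$. The squared Hilbert–Schmidt norm of the derivative is thus $\lesssim\sum_j(j+s)/(\sigma_j^2+\tau)$. By symmetry, each of the $k$ columns of $Z$ contributes equally to its expectation. Since $\dot Z_t=Z_t'\Theta$ and $d\le2k$,
$$\mathbb E\|O_\tau(Z_1)-O_\tau(Z_0)\|_F^2\le\int_0^1\mathbb E\Big\|\frac{d}{dt}O_\tau(Z_t)\Big\|_F^2dt\lesssim r^2\sum_i i\,b_i .$$

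**Choice of $\ell$:** We have shown that the left side of (12) is at most a constant times
$$r^2+\sum_{i=s+1}^d(\ell^2+r^2i)\,b_i .$$
Clearly $b_i\le\ell^{-2}$. Integrating (11) against $(x+\ell^2)^{-2}dx$ gives, for the indices that occur,
$$b_1\lesssim\ell^{-1},\qquad b_2\lesssim\log(2+\ell^{-2}),\qquad b_i\lesssim i^{-2}\quad(i\ge3).$$

If $r\le1$, take $\ell=r$. The sum is at most a constant times
$$r^2\log\Big(2+\frac k{s+1}\Big)+\mathbf 1_{s\le1}\,r^2\log(2+r^{-2})+\mathbf 1_{s=0}\,r\ \lesssim\ \omega(r^2).$$

If $r>1$, take $\ell=2r^2$. Each term with $i\le\ell$ is at most 2, so these terms contribute at most $4r^2$. The remaining terms have $i\ge3$ and contribute at most a constant times
$$\sum_{\max(s,\ell)<i\le d}\Big(\frac{\ell^2}{i^2}+\frac{r^2}i\Big)\lesssim r^2\log\Big(2+\frac k{s+r^2}\Big)\le\omega(r^2).$$
This proves (12), and with it Theorem 1. ∎
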